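# THE PRICE OF INVARIANCE IN HIGH-DIMENSIONAL DISCRIMINANT ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the dimension $p$ is comparable to the sample size $n$, a discriminant rule can be made scale invariant at no asymptotic cost, whereas Fisher's affine invariant rule loses accuracy. We locate the boundary between these two cases. Let $G$ be any self-adjoint group of linear transformations, and let $d$ be the number of covariance parameters it generates, apart from the overall scale. For Gaussian classes with dense random signals, we prove that invariance under $G$ is free if and only if $d=o(np)$. We also find the exact price. Under a sample size condition that allows $p\gg n$, the minimax excess error is asymptotic to $t\varphi(t)\,d/(np)$ for every group, where $\Phi(-t)$ is the optimal error with known covariance. The lower bounds cover nonlinear and non-invariant classifiers. For covariance matrices outside the family generated by $G$, we prove a spectral norm bound for standardization by $G$, which carries the known error limits of regularized discriminant analysis over to an invariant classifier.

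**Key words and phrases:** Dimension effect, discriminant analysis, group invariance, Kronecker covariance, minimax risk.

## 1. Introduction

The linear discriminant analysis (LDA) of Fisher (1936) makes the same decision in every linear coordinate system. This is valuable because coordinates are often arbitrary: features have units, sensors mix their sources, and the rows and columns of an array can be expressed in different bases.

High-dimensional versions of LDA give up most of this invariance. The regularized LDA (RLDA) of Friedman (1989) keeps the rotations, and the diagonal LDA of Dudoit, Fridlyand and Speed (2002) keeps the changes of units. There is a good reason for this. Fisher's rule loses efficiency as soon as $p/n$ has a positive limit (Wang and Jiang, 2018), and it degenerates to guessing when $p/n\to\infty$ (Bickel and Levina, 2004). Recently, Li et al. (2025) showed that one kind of invariance costs nothing. Their scale invariant discriminant analysis (SIDA) has the limiting error that Dobriban and Wager (2018) and Wang and Jiang (2018) obtained for RLDA, as if the true standard deviations had been known. We ask which other invariances are free, and how much each one costs.

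Let $x_{i,1},\dots,x_{i,n_i}$ be independent observations from $N(u_i,\Sigma)$ in $\mathbb R^p$, $i=1,2$. Write $n=n_1+n_2$, let $\bar x_1,\bar x_2$ be the sample means, and let $S_n$ be the pooled sample covariance matrix, with $N=n-2$ degrees of freedom. For a matrix group $G$, put $\mathcal M=\{gg^T:g\in G\}$ and define the *standardizer*

$$D_G(S)=\arg\min_{D\in\mathcal M}\{\operatorname{tr}(D^{-1}S)+\log\det D\}.\tag{1.1}$$

Group invariant discriminant analysis (GIDA) assigns a new observation $x$ to the first class when

$$\Big(x-\frac{\bar x_1+\bar x_2}{2}\Big)^T\,[S_n+\lambda D_G(S_n)]^{-1}(\bar x_1-\bar x_2)>0.\tag{1.2}$$

Here $\lambda\in(0,\infty]$, and $\lambda=\infty$ means that $D_G(S_n)^{-1}$ is used. If the minimizer in (1.1) does not exist or is not unique, the rule guesses. Since $D_G(gSg^T)=gD_G(S)g^T$, the decision does not change when all observations are multiplied by $g\in G$. Table 1 shows that RLDA, SIDA and Fisher's rule are special cases.

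**Table 1.** Some groups and their prices, in units of $t\varphi(t)$. Each entry is asymptotically exact when it tends to zero and $\log p=o(n)$.

| Group | GIDA | Price |
|---|---|---|
| Multiples of orthogonal matrices | RLDA | $0$ |
| Diagonal matrices | SIDA | $1/n$ |
| Diagonal blocks of size $m$ | Shrinkage to the blocks | $(m+1)/(2n)$ |
| $GL(m_1)\otimes GL(m_2)$ | Core shrinkage | $(m_1^2+m_2^2)/(2np)$ |
| $GL(p)$ | Fisher's LDA | $p/(2n)$ |

Our main finding is that the last column follows one law. The price is the number of nuisance parameters per data entry, $d/(np)$, with a constant that does not depend on the group (Theorem 3). When $p$ is proportional to $n$, invariance is free exactly when $d=o(np)$ (Theorem 4). Thus it remains free far beyond the $p$ parameters of SIDA. These two results concern $\Sigma\in\mathcal M$. For general $\Sigma$, Theorems 1 and 2 extend the main result of Li et al. (2025) to other groups.

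For fixed $p$, the $1/n$ excess error of Fisher's rule is classical (Efron, 1975). Limits for plug-in rules with particular covariance structures, including blocks, are reviewed by Raudys and Young (2004). Such results evaluate a given rule, whereas a price requires a lower bound over all rules. The families $\mathcal M$ are the Gaussian group models of Améndola et al. (2021). For Kronecker groups, the existence of (1.1) was settled by Derksen, Makam and Walter (2022), and error bounds were proved by Franks et al. (2026) and He and Cheng (2026). Those bounds assume $\Sigma\in\mathcal M$, which for SIDA would mean independent features. Theorem 1 does not assume this.

Section 2 gives the assumptions, the main results, a bias correction and examples. Section 3 discusses what remains open. The proofs are in the Appendix.

## 2. Group Invariant Discriminant Analysis

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_1$ for the nuclear norm. Also $[A,B]=AB-BA$, and $\Phi,\varphi$ are the standard normal distribution function and density. With $\bar x=(\bar x_1+\bar x_2)/2$ and $\beta=[S_n+\lambda D_G(S_n)]^{-1}(\bar x_1-\bar x_2)$, the conditional error of GIDA under equal class probabilities is

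$$e_n(\lambda)=\frac12\sum_{i=1}^2\Phi\Big\{\frac{(-1)^i\beta^T(u_i-\bar x)}{(\beta^T\Sigma\beta)^{1/2}}\Big\}.\tag{2.1}$$

We first collect some facts about groups. Throughout, $G$ is a closed subgroup of $GL(p)$ that contains the positive multiples of $I$, and it may vary with $n$. Let $K$ be its subgroup of orthogonal matrices and $\mathfrak p$ the space of symmetric matrices in its Lie algebra. We assume that $G$ is *self-adjoint*, meaning $G=K\exp\mathfrak p$. This holds for every connected or algebraic $G$ that is closed under transposition. Then $\mathcal M=\exp\mathfrak p$. Conversely, every space of symmetric matrices that contains $I$ and is closed under double commutators arises from such a group (Mostow, 1955).

Let $P$ be the orthogonal projection of matrices onto $\mathfrak p$. Let $\Gamma$ be a standard Gaussian element of the Lie algebra $\mathfrak g=\mathfrak p+[\mathfrak p,\mathfrak p]$. Define

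$$d=\dim\mathfrak p-1,\qquad w=E\|\Gamma\|,\qquad \kappa=\|E\Gamma\Gamma^T\|,\qquad \sigma=\max_{A\in\mathfrak g,\,|A|=1}\|A\|.$$

These quantities satisfy

$$\sigma\le\min(1,2w),\qquad \kappa\le 3w^2,\qquad w^2\le C(\kappa+\log^3p),\qquad \kappa\le(\dim\mathfrak g)^{1/2}\le p.\tag{2.2}$$

The first two follow from $w\ge(2/\pi)^{1/2}\sigma$ and $\operatorname{var}\|\Gamma\|\le\sigma^2$. The third is the norm bound of Bandeira, Boedihardjo and van Handel (2023) for a Gaussian matrix whose entries have a covariance matrix of norm at most one. For the last, $E\Gamma\Gamma^T$ is a Casimir operator and so commutes with $\mathfrak g$. If its top eigenspace has dimension $m$, taking the trace on that space gives $\kappa m\le\min(\dim\mathfrak g,m^2)$.

For positive definite $\Sigma$, the objective in (1.1) is coercive and strictly convex along geodesics, so $D_G(\Sigma)$ is well defined. Write

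$$\Sigma=\Lambda R\Lambda,\qquad \Lambda=D_G(\Sigma)^{1/2}\in G.$$

The first-order condition is $P(R)=I$. For the diagonal group, $R$ is the correlation matrix. Let $K_R$ consist of the elements of $K$ that commute with $R$. Let $L\ge1$ be the least number such that

$$\|A\|\le L\|B\|\quad\text{whenever }A\in\mathfrak p,\ P(AR)=P(B),\text{ and }B\text{ commutes with }K_R.\tag{2.3}$$

It measures the stability of the population standardizer. Section 2.3 shows that $L$ is bounded for block and Kronecker groups.

### 2.1. Main results

Each result uses only some of the following conditions.

**(C1)** $p/n_1\to y_1\in(0,\infty)$ and $p/n_2\to y_2\in(0,\infty)$.

**(C2)** The eigenvalues of $R$ lie in $[1/c,c]$ for a constant $c\geq 1$.

**(C3)** $n_1=n_2$, $\Sigma\in\mathcal M$ and $u_1-u_2\sim N(0,\Delta^2\Sigma/p)$. Moreover, $n,p\to\infty$ and
$$\frac{\Delta^2}{2(\Delta^2+4p/n)^{1/2}}\to t\in(0,\infty).$$

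No condition is placed on $\Lambda$. Condition (C3) describes dense signals for which the problem is neither trivial nor hopeless. It does not restrict $p/n$.

**Theorem 1.** *Under (C2), there is a constant $C$, depending only on $c$, with the following property. Suppose $N\ge CL^2w^2$ and $0\le s\le\sqrt N/(C\sigma)$. With probability at least $1-2e^{-s^2}$, the standardizer $D_G(S_n)$ exists, is unique, and satisfies*

$$\|\Lambda^{-1}D_G(S_n)\Lambda^{-1}-I\|\le C\,\frac{w+\sigma s}{\sqrt N}.$$

Let $e_n^o(\lambda)$ be the conditional error of (1.2) with $D_G(\Sigma)$ in place of $D_G(S_n)$. This oracle is RLDA applied to the unobservable data $\Lambda^{-1}x_{i,j}$.

**Theorem 2.** *Assume (C1), (C2), $Lw=o(\sqrt n)$, and that $(u_1-u_2)^T\Sigma^{-1}(u_1-u_2)$ is bounded. Then*

$$\sup_{0<\lambda\le\infty}|e_n(\lambda)-e_n^o(\lambda)|=O_p(w/\sqrt n).$$

Hence any limit for RLDA, such as Theorem 3.1 of Wang and Jiang (2018), holds for GIDA with $R$ and $\Lambda^{-1}(u_1-u_2)$ as the population parameters. The diagonal group gives the reduction proved by Li et al. (2025). The bound is uniform, so $\lambda$ may depend on the data.

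We turn to optimality under (C3). A *classifier* is now any possibly randomized function of the training data and $x$ that is unchanged when one vector is added to all observations. It may depend on $G$ and $\Delta$. Let $\operatorname{Err}(\hat Y,\Sigma)$ be its unconditional error. If $\Sigma$ is known, the best classifier is the sign of $(x-\bar x)^T\Sigma^{-1}(\bar x_1-\bar x_2)$. Its error $\operatorname{Err}^*$ does not depend on $\Sigma$ and tends to $\Phi(-t)$; see Appendix A.2. Define

$$\underline{\mathcal P}_n(G)=\inf_{\hat Y}\ \sup_{\Sigma\in\mathcal M}\ \{\operatorname{Err}(\hat Y,\Sigma)-\operatorname{Err}^*\}.$$

The *price of invariance* $\mathcal P_n(G)$ is the same infimum over $G$-invariant classifiers, so $\underline{\mathcal P}_n\le\mathcal P_n$. An invariant classifier has the same error at every $\Sigma\in\mathcal M$. Thus $\mathcal P_n(G)$ is also the loss from insisting on invariance when in fact $\Sigma=I$.

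**Theorem 3.** *Assume (C3) and $d\ge1$.*

(i) *There is $c_t>0$, depending only on $t$, such that for all large $n$,*
$$\underline{\mathcal P}_n(G)\ge c_t\,\frac{d}{p(n+\kappa)}.$$

(ii) *If $w^2+\log p=o(n)$, then both $\mathcal P_n(G)$ and $\underline{\mathcal P}_n(G)$ equal*
$$\{1+o(1)\}\;t\varphi(t)\,\frac{d}{np}.\tag{2.4}$$

In the proportional regime, the characterization needs no further condition on the group.

**Theorem 4.** *Under (C1) and (C3), the following are equivalent:* (a) $d=o(np)$; (b) $\mathcal P_n(G)\to0$; (c) $\underline{\mathcal P}_n(G)\to0$.

So when $d$ is of order $p^2$, the loss is not a defect of a particular rule. No classifier can match the known-covariance error throughout $\mathcal M$.

### 2.2. Bias correction

The constant $L$ does not appear in Theorem 3, because under (C3) the bias of the standardizer can be removed.

Let $\mathfrak z=\{A\in\mathfrak p:[A,\mathfrak p]=0\}$. If $A\in\mathfrak p$ commutes with $K$, then $|[A,B]|^2=\langle[A,[A,B]],B\rangle=0$ for all $B\in\mathfrak p$, so $A\in\mathfrak z$. Let $\Pi_1,\Pi_2,\dots$ be the projections onto the joint eigenspaces of $\mathfrak z$. They commute with $\mathfrak p$. Adding them to $\mathfrak p$ defines a self-adjoint group $\bar G\supset G$, whose width satisfies $\bar w\le w+(2\log 2p)^{1/2}$.

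For $\bar G$ and $R=I$, the matrix $A$ in (2.3) is central by the observation above. Hence $A=\sum_j\Pi_j\operatorname{tr}(\Pi_jB)/\operatorname{tr}\Pi_j$, and

$$L=1\quad\text{for }\bar G\text{ at }R=I.\tag{2.5}$$

We standardize by $\bar G$, project back and center:

$$D^c(S_n)=\exp\{P\log D_{\bar G}(S_n)-b\},\qquad b=E_{\Sigma=I}\big[P\log D_{\bar G}(S_n);\ \|\log D_{\bar G}(S_n)\|\le1\big].$$

The matrix $b$ is a known constant. It commutes with $K$, and therefore with $G$. The part removed by $P$ commutes with $\mathfrak p$, because each $P\Pi_j$ commutes with $[\mathfrak p,\mathfrak p]$ and so lies in $\mathfrak z$. It follows that $D^c(gS_ng^T)=gD^c(S_n)g^T$ for $g\in G$.

**Proposition 1.** *Under the conditions of Theorem 3(ii), the rule (1.2) with $\lambda=\infty$ and $D^c$ in place of $D_G$ has excess error (2.4) at every $\Sigma\in\mathcal M$.*

### 2.3. Examples

**Example 1.** Let $G$ consist of the invertible block diagonal matrices with blocks of size $m$. Then $D_G(S)$ is the block diagonal part of $S$, and $w^2\le C(m+\log p)$. Since $P(AR)=A$ and $\|P(B)\|\le\|B\|$, we have $L=1$ for every $R$. Theorem 2 therefore applies whenever $m=o(n)$, and Theorem 4 shows that invariance is not free for larger blocks. For $m=p=o(n)$, formula (2.4) agrees with the first-order expansion of the familiar error $\Phi\{-t(1-p/n)^{1/2}\}$ of Fisher's rule.

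**Example 2.** For arrays, let $G=GL(m_1)\otimes\cdots\otimes GL(m_k)$ and $p=m_1\cdots m_k$. Bounding the modes separately gives $w\le2\sum_im_i/\sqrt p$.

We claim that $L\le2k(1+c^2)$ under (C2). Suppose $P(AR)=P(B)$ and $\|B\|\le1$. Then $|A|^2/c\le\langle A,B\rangle$, so $|A|\le c\sqrt p$. Let $P_i$ be the projection onto the symmetric matrices that act on mode $i$ alone, which is a normalized partial trace. Put $A_i=P_i(A)$. Then $A_i=P_i(B)-P_i\{(A-A_i)R\}$. Since $A-A_i$ acts only on the other modes, the last term has norm at most $c\|A-A_i\|_1/p\le c^2$. The claim follows from $A=\sum_iA_i-(k-1)p^{-1}\operatorname{tr}(A_1)I$.

For fixed $k$, Theorem 1 thus gives the rate $\max_im_i/\sqrt{Np}$ once $Np\ge C\max_i m_i^2$. He and Cheng (2026) proved this for separable $\Sigma$ and showed that it is optimal. Here separability is not needed. For $k=2$, rates without separability were assumed, and checked numerically, by Masak, Mayrhofer and Radojičić (2026). In that case the matrix in (1.2) is a multiple of the core shrinkage estimator of Hoff, McCormack and Zhang (2023), so Theorem 2 gives its classification error.

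**Example 3.** Let each observation be a symmetric $m\times m$ matrix, such as a connectivity matrix, and let $GL(m)$ act by $x\mapsto gxg^T$. Then $p=m(m+1)/2$ and $d=p-1$. The action is irreducible, so $\kappa=m^2/p\le2$. If $\log^3p=o(n)$, the price is asymptotic to $t\varphi(t)/n$. Invariance under arbitrary mixing of the $m$ channels costs the same as scale invariance.

## 3. Discussions

The cost of invariance in discriminant analysis is governed by the number of nuisance parameters per data entry. Scale invariance is free because it uses $p$ parameters out of $np$ entries. Affine invariance is not, because it uses about $p^2/2$.

The results have limits. Theorems 3 and 4 concern balanced Gaussian classes with $\Sigma\in\mathcal M$ and a random mean difference. For general $R$ we prove equivalence with oracle RLDA, not optimality, and we do not know whether the factor $L$ can be removed. When $d$ is of order $np$, we show that the price stays positive but do not find its limit. Groups that are not self-adjoint, such as groups of causal filters, are not covered.

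## Appendix

Below, $C$ denotes constants that depend at most on $c$ and $t$. The first step is to show that the data embed $\mathfrak g$ almost isometrically once $N\gg w^2$. A logarithmic loss here would spoil the threshold in Theorem 4. The next lemma avoids it. It is related to the chaining bounds of van Handel (2018, Section 7).

**Lemma 1.** *Let $(\mathcal E,|\cdot|)$ be a finite-dimensional Euclidean space with standard Gaussian vector $\gamma$ and a second norm $\|\cdot\|$. Let $Q:\mathcal E\times\mathcal E\to\mathbb R^m$ be symmetric and bilinear, with $|Q(x,y)|\le\|x\|\,|y|$. For $g\sim N(0,I_m)$,*

$$E\sup_{|x|\le1}|\langle g,Q(x,x)\rangle|\le C\,E\|\gamma\|.$$

**Proof.** By Theorem 2 of Talagrand (1987), there are vectors $f_1,f_2,\dots$ with $\|x\|\le\sup_i|\langle f_i,x\rangle|$ and $|f_i|\le CE\|\gamma\|/\sqrt{\log(i+2)}$. Rescale $\|\cdot\|$ and $Q$ so that $E\|\gamma\|$ is an absolute constant and $|f_i|^2\le1/c_i$, where $c_i=2\log(i+2)$. Then $\|x\|\le|x|$.

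Fix $|x|\le1$ and let $\epsilon_j=2^{-j}$. We construct subspaces $\{0\}=V_0\subset V_1\subset\cdots$ and points $z_j\in V_j$. With $x_j$ the orthogonal projection of $x$ onto $V_j$, they will satisfy $\|x-x_j\|\le\epsilon_j$ and $\|x_j-z_j\|\le\epsilon_j$. Round $j$ produces $V_{j+1}$ and $z_{j+1}$ as follows.

1. Add to $V_j$ the right singular vectors of $Q(z_j,\cdot)$ with singular value above $3\epsilon_j$. By Weyl's inequality there are at most $m_j$ of them, where $m_j$ counts the singular values of $Q(x,\cdot)$ above $\epsilon_j$.
2. While the residual $r$ of $x$ from the current subspace has $|\langle f_i,r\rangle|>\epsilon_{j+1}$ for some $i$, add $f_i$. This lowers $|r|^2$ by at least $\epsilon_{j+1}^2c_i$. Let $k_j$ be the sum of the $c_i$ used, and let $V_{j+1}$ be the resulting subspace.
3. Now $\|x_{j+1}-z_j\|\le5\epsilon_{j+1}$. Choose $z_{j+1}$ from a fixed $\epsilon_{j+1}$-net of this ball in $V_{j+1}$, of size at most $11^{\dim V_{j+1}}$.

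A *history* $h$ lists the choices made in steps 2 and 3 of rounds $0,\dots,j$. It determines $V_0,\dots,V_{j+1}$. Give it the length $\ell(h)=\sum_{i\le j}(1+k_i+3\dim V_{i+1})$. Since $\sum_ie^{-c_i}<2/5$, summing $e^{-\ell}$ over the choices in one round gives a factor at most $5/(3e)<2/3$. Hence $\sum_he^{-\ell(h)}\le2$, where the sum covers all histories of all $x$.

For our fixed $x$, we have $\sum_j\epsilon_j^2k_j\le4$ and
$$\sum_j\epsilon_j^2m_j\le \tfrac43E|Q(x,\gamma)|^2\le\tfrac43E\|\gamma\|^2\le C.$$
Also $\dim V_{j+1}\le\sum_{i\le j}(m_i+k_i)$. So its histories $h_j$ satisfy $\sum_j\epsilon_j^2\ell(h_j)\le C$.

Given a history $h$ ending with round $j$, let $F$ be the Euclidean unit ball of $V_{j+1}\cap V_j^\perp$. Put $\nu(u)=\sup_{e\in F}|Q(u,e)|$ and
$$M_h=\sup\{\langle g,Q(u,e)\rangle:\ u\in V_{j+1},\ \nu(u)\le1,\ e\in F\}.$$
Using $1/4$-nets for $u$ and $e$ gives $\Pr(M_h>2s)\le2\cdot81^{\dim V_{j+1}}e^{-s^2/2}$. By a union bound, $M=\sup_hM_h/\sqrt{\ell(h)}$ satisfies $EM\le C$.

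For $h_j$ with $j\ge1$, step 1 of the previous round gives $\nu(z_{j-1})\le3\epsilon_{j-1}$. Both $x_j$ and $x_{j+1}$ lie within $3\epsilon_{j-1}$ of $z_{j-1}$ in $\|\cdot\|$, and $\nu\le\|\cdot\|$. Thus $\nu(x_j+x_{j+1})\le24\epsilon_j$, which also holds for $j=0$. Since $Q(x,x)=\sum_jQ(x_j+x_{j+1},x_{j+1}-x_j)$,
$$|\langle g,Q(x,x)\rangle|\le24M\sum_j\epsilon_j\sqrt{\ell(h_j)}\,|x_{j+1}-x_j|\le CM.$$
The last step uses the Cauchy–Schwarz inequality and the orthogonality of the increments. ∎

Let $Z$ be a $p\times N$ standard Gaussian matrix, let $X=R^{1/2}Z$, and put
$$\omega(Z)=\sup\big\{\,\big||AX|-\sqrt N\big|:\ A\in\mathfrak g,\ |AR^{1/2}|=1\big\}.$$

**Lemma 2.** *Under (C2), $\omega$ is $c\sigma$-Lipschitz. If $w^2\le N$, then $\Pr\{\omega>C(w+\sigma s)\}\le e^{-s^2}$ for $s\geq 0$.*

**Proof.** The first claim is immediate. By Gaussian concentration, it remains to show $E\omega\le Cw$. Define
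$$\Theta=\sup|AX|,\qquad \Xi=\sup\big||AX|^2-N|AR^{1/2}|^2\big|,$$
with suprema over $A\in\mathfrak g$, $|A|\le1$. Let $Z'$ be an independent copy of $Z$. Jensen's inequality and a rotation of $(Z,Z')$ give
$$E\Xi\le2E\sup|\langle Z',Q(A,A)\rangle|,\qquad Q(A,B)=\tfrac12R^{1/2}(A^TB+B^TA)X.$$
We have $B^TA=AB^T+[B^T,A]$, and both $B^T$ and $[B^T,A]$ lie in $\mathfrak g$. Therefore $|Q(A,B)|\le2\sqrt c\,\Theta\|A\||B|$. Lemma 1, applied conditionally on $Z$, yields $E\Xi\le CwE\Theta\le Cw(cN+E\Xi)^{1/2}$. Hence $E\Xi\le Cw\sqrt N$. Finally, $\omega\le c\,\Xi/\sqrt N$. ∎

### A.1. Proofs of Theorems 1 and 2

By equivariance we take $\Lambda=I$, so that $S_n=XX^T/N$. Put $\epsilon=w/\sqrt N$. Steps 1 and 2 adapt an argument of He and Cheng (2026): constrain the estimator, show that it is Lipschitz, and extend it. They locate its mean by symmetry. This is not available for general $R$, and Step 3 replaces it.

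*Step 1: a constrained estimator.* For $a\in[0,1]$ and $H\in\mathfrak p$, let
$$S^{(a)}=(1-a)R+aS_n,\qquad F_a(H)=\operatorname{tr}(e^HS^{(a)})-\operatorname{tr}H.$$
Then $F_1$ is the objective in (1.1) at $D=e^{-H}$. For $A\in\mathfrak p$, put $A^u=e^{-uH}Ae^{uH}\in\mathfrak g$ and $\tilde A=\int_0^1A^u\,du$. The first two derivatives of the exponential map at $H$ are $T(A)=e^H\tilde A$ and

$$T(A,B)=e^H\iint(A^uB^{v}+B^uA^{v})=T(A)\tilde B+e^H\iint[B^u,A^{v}].\tag{A.1}$$

The double integrals are over $0\le v\le u\le1$.

Let $\mathcal G=\{\omega\le\sqrt N/2\}$. On this event, $|AX|$ is comparable to $\sqrt N|A|$ for all $A\in\mathfrak g$. If $\|H\|\le r\le1$, then $|A^u-A|\le Cr|A|$, and so
$$\operatorname{tr}\{T(A,A)XX^T\}=2\iint\langle A^{1-u}X,e^HA^vX\rangle=|AX|^2+O(r)N|A|^2.$$
The same holds with $\sqrt NR^{1/2}$ in place of $X$. Fix a small $r$, depending only on $c$. Then on $\mathcal G$ the Hessian of $F_a$ is at least $1/C$ on the ball $\{\|H\|\le r\}$. Let $H_a(Z)$ be the minimizer of $F_a$ on this ball.

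For $Z,Z'\in\mathcal G$, the derivatives of the two objectives in direction $A$ differ by
$$aN^{-1}|\langle T(A)(X+X'),X-X'\rangle|\le C|A|\,|Z-Z'|/\sqrt N.$$
Strong convexity now gives

$$|H_a(Z)-H_a(Z')|\le C|Z-Z'|/\sqrt N.\tag{A.2}$$

*Step 2: concentration.* Let $f$ be a map into $\mathfrak g$ that is $\ell$-Lipschitz for the Frobenius norm. The Maurey–Pisier inequality (Pisier, 1986, Theorem 2.2) states that $E\|f-Ef\|\le(\pi/2)E\|Df(Z)Z'\|$, with $Z'$ an independent copy of $Z$. Given $Z$, the matrix $Df(Z)Z'$ is Gaussian with covariance at most that of $\ell\Gamma$. Together with Gaussian concentration, this gives

$$E\|f-Ef\|\le C\ell w,\qquad\Pr\{\|f-Ef\|>C\ell(w+\sigma s)\}\le e^{-s^2}.\tag{A.3}$$

Apply this to a Kirszbraun extension of $H_a$. Put $b_a=E(H_a\mid\mathcal G)$. Since $\Pr(\mathcal G)\ge1/2$,

$$\Pr\{Z\in\mathcal G,\ \|H_a-b_a\|>C(w+\sigma s)/\sqrt N\}\le e^{-s^2}.\tag{A.4}$$

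The function $a\mapsto b_a$ is continuous by dominated convergence. Also $b_0=0$, because $P(R)=I$.

*Step 3: the bias.* Fix $a$ with $\|b_a\|\le r/2$, and write $H=H_a$ and $b=b_a$. We prove that

$$\|b\|\le C\epsilon+CL(\|b\|^2+\epsilon^2).\tag{A.5}$$

The event $\mathcal G'=\{\omega\le\sqrt N/4,\ \|H-b\|\le C\epsilon\}$ has probability at least $1/2$. Let $\chi(Z)=\{1-\operatorname{dist}(Z,\mathcal G')\}_+$. By Lemma 2, (A.2) and $\sigma\le2w$, a neighborhood of the support of $\chi$ lies in $\mathcal G$ and satisfies $\|H-b\|\le C\epsilon$, with a larger $C$. There $H$ is an interior minimizer and is smooth in $Z$. It satisfies

$$\operatorname{tr}\{T(A)S^{(a)}\}=\operatorname{tr}A=\operatorname{tr}(AR),\qquad A\in\mathfrak p.$$

Expanding $T(A)$ to first order in $H$, we obtain

$$\langle A,HR\rangle=-a\operatorname{tr}\{T(A)(S_n-R)\}+O(\|H\|^2\|A\|_1).\tag{A.6}$$

Differentiating the same equations in a direction $\dot Z$ shows that the derivative $\dot H$ satisfies

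$$|\dot H|\le\frac CN\sup_{B\in\mathfrak g,\,|B|\le1}|\langle e^HBX,R^{1/2}\dot Z\rangle|\le\frac{C|\dot Z|}{\sqrt N}.\tag{A.7}$$

For fixed $A$, Gaussian integration by parts gives

$$N\,E[\chi\operatorname{tr}\{T(A)(S_n-R)\}]=E\langle\nabla\chi,R^{1/2}T(A)X\rangle+E(\chi\operatorname{tr}\mathcal J),\tag{A.8}$$

where $\mathcal J$ is the linear map $\dot Z\mapsto R^{1/2}T(A,\dot H)X$. The first term is at most $C\sqrt N|A|$ in absolute value. We split $\mathcal J$ according to the last expression in (A.1).

For the commutator part, consider unit vectors $q,q'$. The maps $B\mapsto Bq$ and $B\mapsto B^Tq$ on $\mathfrak g$ have Hilbert–Schmidt norm at most $\sqrt\kappa$. So the bilinear form $\langle[B,qq'^T],B'\rangle$ on $\mathfrak g$ has nuclear norm at most $2\kappa$. By the singular value decomposition of $A^v$, the map $B\mapsto[B,A^v]$ on $\mathfrak g$ has nuclear norm at most $C\kappa\|A\|_1$. In $\mathcal J$ it is composed with maps of norms $C/\sqrt N$ and $C\sqrt N$. This part contributes at most $C\kappa\|A\|_1$ to the trace.

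For the other part, use the spectral decomposition of $A$. It writes $T(A)$ as a signed mixture, of total mass $\|A\|_1$, of matrices $ff'^T$ with $f=e^{(1-u)H}q$ and $f'=e^{uH}q$ for fixed unit vectors $q$. For a vector $y$, define $\mathcal N_y:\mathfrak g\to\mathbb R^N$ by $\mathcal N_yB=X^TB^Ty$. The contribution of $ff'^T$ is the trace of the following map on $\mathbb R^N$:
$$\zeta\ \mapsto\ \dot Z=R^{1/2}f\zeta^T\ \mapsto\ B=\dot H\ \mapsto\ \mathcal N_{f'}\tilde B.$$
By (A.7), $|\dot H|\le CN^{-1}|\mathcal N^*_{e^HRf}\zeta|$ here. So this trace is at most
$$CN^{-1}\|\mathcal N_{e^HRf}\|_{HS}\,\|\mathcal N_{f'}\|_{HS}$$
in absolute value. Each of the vectors $y=e^HRf$ and $y=f'$ is within $C\epsilon$ of a bounded nonrandom vector $y_0$, obtained by replacing $H$ with $b$. Direct calculation gives $E\|\mathcal N_{y_0}\|_{HS}^2\le CN\kappa$. The map $\mathcal N_{y-y_0}$ has rank at most $N$ and norm at most $C\epsilon\sqrt N$, so its squared Hilbert–Schmidt norm is at most $CNw^2$.

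Altogether, $E(\chi|\operatorname{tr}\mathcal J|)\le Cw^2\|A\|_1$. Put $\bar H=E(\chi H)/E\chi$. By (A.6) and (A.8),
$$|\langle A,\bar HR\rangle|\le C(\|b\|^2+\epsilon^2)\|A\|_1+C|A|/\sqrt N,\qquad A\in\mathfrak p.$$
By duality, $P(\bar HR)=P(B)+B'$ with $\|B\|\le C(\|b\|^2+\epsilon^2)$, $B'\in\mathfrak p$ and $|B'|\le C/\sqrt N$. The construction is equivariant under $K_R$, so $\bar H$ commutes with $K_R$. After averaging over $K_R$, we may assume that $B$ does too. The map $A\mapsto P(AR)$ on $\mathfrak p$ is self-adjoint with eigenvalues at least $1/c$. Hence (2.3) gives $\|\bar H\|\le L\|B\|+c\sigma|B'|$. Since $\|\bar H-b\|\le C\epsilon$, this proves (A.5).

*Step 4: conclusion.* If $L\epsilon$ is small enough, (A.5) excludes $\|b_a\|=4C\epsilon$, with $C$ the constant there. By continuity, $\|b_1\|<4C\epsilon$. Lemma 2 and (A.4) now show that, with the stated probability, $Z\in\mathcal G$ and
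$$\|H_1\|\le C(w+\sigma s)/\sqrt N<r.$$
Thus $e^{H_1}$ is a strict local minimizer of $\operatorname{tr}(\Omega S_n)-\log\det\Omega$ on $\mathcal M$. This function is convex along the curves $u\mapsto e^{H_1/2}e^{uA}e^{H_1/2}$, $A\in\mathfrak p$, and these curves cover $\mathcal M$. So $e^{H_1}$ is the unique global minimizer. Theorem 1 follows.

For Theorem 2, let $D=D_G(S_n)$ and let $\beta^o$ be the oracle direction. Then
$$\beta-\beta^o=\lambda(S_n+\lambda D)^{-1}(I-D)\beta^o.$$
Hence $|\beta-\beta^o|\le\|D^{-1}\|\,\|D-I\|\,|\beta^o|$ for all $\lambda$, including $\lambda=\infty$. As a function of $\beta/|\beta|$, the error (2.1) is Lipschitz with constant $C\max_i|u_i-\bar x|=O_p(1)$. Theorem 1 completes the proof. ∎

### A.2. Proofs of Proposition 1 and Theorem 3

A classifier is a function of $x-\bar x$, $\bar x_1-\bar x_2$ and the residuals. Let $\Sigma=gg^T$ with $g\in G$, and let $Y=\pm1$ be the label of $x$. Under (C3), after known rescalings and an orthogonal transformation of the residuals, the data are

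$$(g\xi,\ gv,\ gZ),\qquad \xi=Y\theta v+z.$$

Here $v,z\in\mathbb R^p$ and $Z\in\mathbb R^{p\times N}$ are independent and standard Gaussian. Regressing $x-\bar x$ on $\bar x_1-\bar x_2$ gives
$$\theta\sqrt p=\{1+O(n^{-1})\}\frac{\Delta^2}{2(\Delta^2+4p/n)^{1/2}}\to t.$$

Put $\tau=\theta|v|$ and $U=\xi^Tv/|v|$. Let $E_0$ denote expectation when $\xi$ is standard Gaussian and independent of everything else. For a classifier $\hat Y\in[-1,1]$, a change of measure gives

$$1-2\operatorname{Err}=E_0(\hat YW),\qquad W=e^{-\tau^2/2}\sinh(\tau U).\tag{A.9}$$

So the best rule for known $\Sigma$ is $\operatorname{sgn}U$, and $\operatorname{Err}^*=E\Phi(-\tau)\to\Phi(-t)$. If $g=I$ and $\Omega$ is a function of $Z$, the rule $\operatorname{sgn}(\xi^T\Omega v)$ has error

$$E\,\Phi(-\tau\cos\psi),\tag{A.10}$$

where $\psi$ is the angle between $v$ and $\Omega v$.

*Upper bound.* By invariance, take $\Sigma=I$. Let $H=-\log D_{\bar G}(S_n)$. Apply Theorem 1 and Lemma 2 to $\bar G$, using (2.5) and $s^2=2\log(np)$. For some $\eta\to0$, the event
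$$\mathcal G''=\{\omega\le\eta\sqrt N,\ \|H\|\le\eta\}$$
has probability $1-O\{(np)^{-2}\}$. Repeat Step 1 on $\mathcal G''$ with $r=\eta$. The Hessian is at least $1-O(\eta)$, and $|T(A)X|\le\{1+O(\eta)\}\sqrt N|A|$. Hence (A.2) holds on $\mathcal G''$ with $C=2+O(\eta)$.

Extend $H$ with this Lipschitz constant. Since $H(-Z)=H(Z)$, we may average the extension with its reflection and obtain an even extension $f$. An even function has no first-order Hermite component, so its variance is at most half its mean squared gradient. Therefore
$$\operatorname{var}\langle f,A\rangle\le\{2+o(1)\}|A|^2/N.$$
Also $E|f|^2\le Cp$, so the Cauchy–Schwarz inequality gives $|EPf+b|\le C\sqrt p/(np)$ for the matrix $b$ of Section 2.2.

Let $J$ be the traceless part of $-\log D^c=PH+b$. Apply (A.3) to $Pf$, and sum the variance bound over an orthonormal basis of the traceless part of $\mathfrak p$. We obtain an event $\mathcal A$, of probability $1-O\{(np)^{-2}\}$, on which $\|J\|=o(1)$, and
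$$E(|J|^2;\mathcal A)\le\{2+o(1)\}\,d/N.$$
The rule in Proposition 1 corresponds to $\Omega=e^J$. On $\mathcal A$, we have $\sin\psi\le|(e^J-I)v|/|v|$, and so $1-\cos\psi\le\{1/2+o(1)\}|Jv|^2/|v|^2$. The direction of $v$ is uniform and independent of $(\tau,J)$. By (A.10) and the mean value theorem, the excess error is at most
$$\{t\varphi(t)+o(1)\}\frac{E(|J|^2;\mathcal A)}{2p}+\Pr(\mathcal A^c)\le\{1+o(1)\}\,t\varphi(t)\frac d{np}.$$

*Lower bound.* We construct a random variable $\mathcal S$ that is orthogonal to every classifier, and subtract a multiple of it from $W$. The use of integration by parts against a prior follows the van Trees inequality (Gill and Levit, 1995).

Let $A_1,\dots,A_d$ be an orthonormal basis of the traceless part of $\mathfrak p$. The group $G$ is unimodular. In the coordinates $g=e^Hk$, its Haar measure has density $\prod_j\sinh(\mu_j)/\mu_j$ with respect to $dH\,dk$, where the $\mu_j^2$ are the eigenvalues of $A\mapsto[H,[H,A]]$ on $\mathfrak p$ (Helgason, 1978, Chap. IV, Theorem 4.1). At most $d$ of them are nonzero, and
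$$\sum_j\mu_j^2=\sum_i|[H,A_i]|^2\le4\kappa|H|^2.$$
So the density is at most $\exp(2\sqrt{\kappa d}\,|H|)$. We may therefore draw $g$ from the proper prior whose Haar density is proportional to $\exp(-3\sqrt{\kappa d}\,|H|)$. From now on, $E_0$ includes this prior, and $q$ denotes the joint density of $(g,\xi,v,Z)$.

Let $\partial_i$ be the derivative at $u=0$ along the flow
$$(g,\xi,v,Z)\mapsto(ge^{-uA_i},\ e^{uA_i}\xi,\ e^{uA_i}v,\ e^{uA_i}Z).$$
The flow leaves the observed data unchanged. It also preserves the product of Haar and Lebesgue measure, because $\operatorname{tr}A_i=0$. Define
$$a_i=\xi^TA_iv/\sqrt p,\qquad \mathcal S=-q^{-1}\sum_i\partial_i(a_iq).$$
The integral of $\hat Y$ against the translate of $a_iq$ along the $i$th flow does not depend on $u$. Differentiating under the integral gives $E_0(\hat Y\mathcal S)=0$ for every classifier.

Thus $E_0(\hat YW)\le E_0|W-\eta\mathcal S|$ for every $\eta>0$. Using (A.9) and the identity $|x|=x+2(-x)_+$, we get

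$$2\underline{\mathcal P}_n\ \ge\ \eta E_0(\mathcal S\operatorname{sgn}U)-2E_0(\eta\,\mathcal S\operatorname{sgn}U-|W|)_+.\tag{A.11}$$

To evaluate the first term, write $\xi=\xi_\perp+Uv/|v|$ and $a_i^\perp=\xi_\perp^TA_iv/\sqrt p$. Averaging over $\xi_\perp$ and the direction of $v$ gives

$$E_0\big(a_i^\perp a_j^\perp\ \big|\ |v|\big)=\frac{|v|^2}{p(p+2)}\,1\{i=j\}.\tag{A.12}$$

Now smooth the sign function, integrate by parts using $\partial_i(\xi^Tv)=2\sqrt p\,a_i$, and pass to the limit. This gives

$$E_0(\mathcal S\operatorname{sgn}U)=4\varphi(0)\,E_0\Big\{\frac{\sqrt p}{|v|}\sum_i(a_i^\perp)^2\Big\}=\{4\varphi(0)+o(1)\}\frac dp.\tag{A.13}$$

For the second term, we write out $\mathcal S=\sum_ia_im_i+\mathcal S_2$, where
$$m_i=\operatorname{tr}(A_iZZ^T)+3\sqrt{\kappa d}\;\partial_i|H|,$$
$$\sqrt p\,\mathcal S_2=\sum_i\big\{(\xi^TA_iv)(\xi^TA_i\xi+v^TA_iv)-2\xi^TA_i^2v\big\}.$$
Since $|H|$ is the distance from the origin in $G/K$, we have $\sum_i(\partial_i|H|)^2\le1$. Hence $\sum_iE_0m_i^2\le(2N+9\kappa)d$.

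By Wick's formula, $\sqrt p\,\mathcal S_2$ is the sum of $2\xi^T(\sum_iA_i^2)v$ and two fourth-order Gaussian chaoses. Each chaos has coefficient tensor $\sum_iA_i\otimes A_i$, and so has variance at most $6d$. Also $|\sum_iA_i^2|^2\le\kappa d$. By hypercontractivity,
$$(E_0\mathcal S_2^4)^{1/2}\le C(1+\kappa)d/p.$$

Put $\alpha=\tau e^{-\tau^2/2}$, so that $|W|\ge\alpha|U|$. For large $n$, the fourth moment of $1/\alpha$ is bounded, and $\alpha\to t\varphi(t)/\varphi(0)$ in probability. Let $\mathcal S_1=\sum_ia_i^\perp m_i$, which does not involve $U$, and let
$$\mathcal S'=\mathcal S-\mathcal S_1=\mathcal S_2+\frac{U}{|v|\sqrt p}\sum_i(v^TA_iv)\,m_i.$$
The variables $v^TA_iv/|v|^2$ are uncorrelated, with mean zero and variance $2/\{p(p+2)\}$. Together with the bounds above, this gives
$$E_0(\mathcal S'^2/\alpha)\le C(1+\kappa+N/p)\,d/p.$$

Fix $\rho\in(0,1)$. Integrating over $U$, whose density is at most $\varphi(0)$, gives
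$$2E_0\{\eta\,\mathcal S_1\operatorname{sgn}U-(1-\rho)\alpha|U|\}_+\le\frac{\varphi(0)\eta^2}{1-\rho}\,E_0(\mathcal S_1^2/\alpha).$$

Next, $\mathcal S'=\sum_{j=0}^3c_jU^j$ with coefficients independent of $U$. For any $\alpha'>0$,
$$\int(\eta|c_ju^j|-\alpha'|u|)_+\,\varphi(u)\,du\le C\eta^2c_j^2/\alpha'.$$
For $j=0$ this is a direct integration. For $j\ge1$ it follows from $(x-\alpha')_+\le x^2/\alpha'$. All norms on cubic polynomials are equivalent, so taking $\alpha'=\rho\alpha/4$ yields
$$2E_0(\eta|\mathcal S'|-\rho\alpha|U|)_+\le C\rho^{-1}\eta^2E_0(\mathcal S'^2/\alpha).$$

We add these two bounds and use (A.12). The last term of (A.11) is then at most $\eta^2Vd/p$, where
$$V=\{1+o(1)\}\frac{\varphi(0)^2(2N+9\kappa)}{(1-\rho)\,t\varphi(t)}+\frac C\rho\Big(1+\kappa+\frac Np\Big).$$
Inserting (A.13) and optimizing over $\eta$ gives
$$\underline{\mathcal P}_n\ge\{2+o(1)\}\,\frac{\varphi(0)^2\,d}{pV}.$$

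Taking $\rho=1/2$ proves part (i). Under the conditions of part (ii), $\kappa=o(n)$ by (2.2). Letting $\rho\to0$ slowly then gives $\underline{\mathcal P}_n\ge\{1-o(1)\}t\varphi(t)d/(np)$. With the upper bound, this proves part (ii) and Proposition 1. ∎

### A.3. Proof of Theorem 4

Clearly (b) implies (c). Since $\kappa\le p=O(n)$, Theorem 3(i) shows that (c) implies (a).

Assume (a). We construct a matrix $\Omega(S_n)$ such that $\Omega(gS_ng^T)=g^{-T}\Omega(S_n)g^{-1}$ for $g\in G$, and such that $|\Omega-I|^2/p\to0$ in probability when $\Sigma=I$. The corresponding rule is invariant; it guesses when $\Omega$ is undefined. The angle in (A.10) then tends to zero in probability, which gives (b).

Theorem 1 alone is not enough. For example, the Lorentz group has $d=p-1$ but $\kappa$ of order $p$. We first isolate such factors.

The Lie algebra $\mathfrak g$ is closed under transposition. It is therefore the direct sum of its center and simple ideals, each closed under transposition. The dimension of the center and the ranks of the complexified ideals add up to at most $p$. An ideal of rank $l$ has dimension between $l^2/2$ and $4l^2$. Choose $\eta\to0$ with $\eta\ge p^{-1/4}$ and $d=o(\eta^2p^2)$. Call an ideal *large* if its rank exceeds $\eta p$. There are at most $1/\eta$ large ideals.

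A large ideal $\mathfrak h$ satisfies $\dim(\mathfrak h\cap\mathfrak p)=o(\dim\mathfrak h)$. By Cartan's classification (Helgason, 1978, Chap. X), it is $\mathfrak{so}(r,s)$, $\mathfrak{su}(r,s)$ or $\mathfrak{sp}(r,s)$, with $r/s\to0$ uniformly. Indeed, in all other families the ratio of these dimensions tends to $1/2$. By Weyl's dimension formula, for large rank $l$, every nontrivial irreducible representation other than the defining one and its dual has dimension at least $l^2/2>p$. So $V_{\mathfrak h}=\mathfrak h\mathbb R^p$ is an orthogonal sum of at most $1/\eta$ copies of the defining real, complex or quaternionic representation. The spaces $V_{\mathfrak h}$ of distinct large ideals are orthogonal, since a tensor product of two defining representations has dimension greater than $p$.

Let $V_0$ be the orthogonal complement of these spaces. The large ideals vanish on $V_0$, so the restriction of $\mathfrak g$ to $V_0$ has dimension at most $p+4\eta p^2$. By (2.2), its squared width is $o(n)$. Enlarge the restricted group as in Section 2.2. Let $\Omega_0$ be the inverse of its standardizer, applied to the compression of $S_n$ to $V_0$. By (2.5) and Theorem 1, $\|\Omega_0-I\|\to0$ in probability.

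Now consider $V=V_{\mathfrak h}$, and let $S_V$ be the compression of $S_n$ to $V$. Cartan involutions are conjugate, so we may use coordinates in which transposition on $\mathfrak h$ is the usual conjugate transposition. Let $J$ act as $\operatorname{diag}(-I_r,I_s)$ on each copy. Then $h^TJh=J$ for $h\in\exp\mathfrak h$. Let $\mathcal B$ be the algebra of matrices on $V$ that commute with $\mathfrak h$. It is closed under transposition, commutes with $J$, and has dimension at most $4\eta^{-2}$. With $P_{\mathcal B}$ the orthogonal projection onto $\mathcal B$, define
$$\Omega_V=J\,\{P_{\mathcal B}(JS_V)\}^{-1}.$$

An element of $\exp\mathfrak p$ acts on $V$ as $hB$, with $h\in\exp\mathfrak h$ and $B\in\mathcal B$. We have
$$P_{\mathcal B}(JhBS_VB^Th^T)=B\,P_{\mathcal B}(h^TJhS_V)\,B^T=B\,P_{\mathcal B}(JS_V)\,B^T.$$
So $\Omega_V$ transforms as required. When $\Sigma=I$,
$$P_{\mathcal B}(J)=\frac{s-r}{s+r}\,I,\qquad E\big|P_{\mathcal B}\{J(S_V-I)\}\big|^2\le\frac{8}{\eta^2N}.$$
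Since $\eta^3N\to\infty$, we get $\|\Omega_V-J\|\to0$ in probability, simultaneously for all large ideals. Moreover, $|J-I|^2=o(\dim V)$.

Let $\Omega$ be the direct sum of $\Omega_0$ and the $\Omega_V$. Then $|\Omega-I|^2/p\to0$ in probability, and $\Omega$ is equivariant under $\exp\mathfrak p$. It is also equivariant under $K$, because the construction depends only on $\mathfrak p$ and the Euclidean structure. This proves (b). ∎
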